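\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Certifying Random Embeddings of Sparse Vectors from $\ell_2$ to $\ell_1$ via Sharp Khintchine Inequalities under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many rows does a random $m\times N$ sign matrix need before its $\ell_2$ to $\ell_1$ distortion on $s$-sparse vectors can be certified by inspecting $t$ columns at a time? For $N\ge s^4$, this note gives the answer up to constant factors, with no complexity assumption. It is $m\asymp s^kt^{1-k}\ln(N)$ for $t\ge k$, where $k$ jumps from $4$ to $8$, $12$, and $16$ as the target distortion drops below $\sqrt3$, $1.5005\ldots$, and $1.4202\ldots$. No number of rows suffices for $t<k$. These thresholds come from a second result, the best constant in the $L_1$ Khintchine inequality for $k$-wise independent signs, which is determined for every $k$. In particular, Szarek's constant $1/\sqrt2$ is valid under $16$-wise independence and fails under $15$-wise independence.
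\end{abstract}

\section{Motivation from Las Vegas Constructions}

A vector with at most $s$ nonzero entries is called $s$-sparse. Its recovery from the measurements $Ax\in\bR^m$ is usually guaranteed by the restricted isometry property (RIP), which asks $A$ to nearly preserve the Euclidean norm of sparse vectors. A variant of this property measures $Ax$ in $\ell_1$ and asks for a bound on the distortion
$$
\gamma_s(A):=\frac{\max\{\|Ax\|_1:\ x\in\bR^N \text{ is $s$-sparse},\ \|x\|_2=1\}}{\min\{\|Ax\|_1:\ x\in\bR^N \text{ is $s$-sparse},\ \|x\|_2=1\}}.
$$
Foucart \cite{Fou} produced matrices of bounded distortion by a Las Vegas strategy: draw a Rademacher matrix, and keep it if all correlations of two and of four columns are small. This guarantees any distortion above $\sqrt3$ with $m\asymp s^4\ln(N)$ rows. He remarked that it was unclear whether his argument could give a smaller exponent.

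The question addressed here is what the strategy itself can deliver, when any test on few columns is allowed and any distortion may be requested. A \emph{$t$-local check} assigns to each nonempty $T\subseteq[1:N]$ of size at most $t$ an arbitrary condition on the column submatrix $A_T$. A matrix $A\in\{\pm1\}^{m\times N}$ passes if it meets all the conditions. The check \emph{certifies distortion $\gamma$} if
\begin{itemize}
\item every sign matrix that passes satisfies $\gamma_s(A)\le\gamma$;
\item a Rademacher matrix passes with probability at least $2/3$.
\end{itemize}
The conditions may vary with $T$ and need not be efficiently computable. The check of \cite{Fou} is $4$-local.

For $s\ge2$, no sign matrix has distortion below $\sqrt2$, because $\|Ae_1\|_1=m$ and $\|A(e_1+e_2)\|_1+\|A(e_1-e_2)\|_1=2m$. Above this value, the answer is a staircase with four steps. For fixed $\gamma$, large $s$, $N\ge s^4$, and $t\le s$, it reads as follows, with constants depending only on $\gamma$.
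\begin{center}
\begin{tabular}{c|c|c}
distortion & certifiable if and only if & least number of rows\\ \hline
$\sqrt3<\gamma<\infty$ & $t\ge4$ & $\asymp s^4\ln(N)/t^3$\\
$1.5005\ldots<\gamma<\sqrt3$ & $t\ge8$ & $\asymp s^8\ln(N)/t^7$\\
$1.4202\ldots<\gamma<1.5005\ldots$ & $t\ge12$ & $\asymp s^{12}\ln(N)/t^{11}$\\
$\sqrt2<\gamma<1.4202\ldots$ & $t\ge16$ & $\asymp s^{16}\ln(N)/t^{15}$
\end{tabular}
\end{center}
Three consequences deserve mention.
\begin{itemize}
\item Among checks of bounded locality, the one in \cite{Fou} is optimal. Three columns at a time are not enough, the order $s^4\ln(N)$ cannot be lowered, and any distortion below $\sqrt3$ raises it to $s^8\ln(N)$.
\item With more time, fewer rows suffice. For $1<\nu<4$, the regime $m\asymp s^\nu\ln(N)$ is reached in time $N^{O(s^{(4-\nu)/3})}$, whereas there are $N^{\Theta(s)}$ supports to examine in an exhaustive search.
\item The $\ell_2$ to $\ell_1$ property is harder to certify locally than the standard RIP. When $m\asymp s^2\ln(N)$, the latter is certified by pairs of columns, while the former requires $t\gtrsim s^{2/3}$.
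\end{itemize}

Section \ref{SecKnown} reviews earlier work. Section \ref{SecKhi} proves the sharp Khintchine inequalities that locate the steps. Sections \ref{SecUp} and \ref{SecLow} prove the upper and lower bounds of the table. Section \ref{SecOut} states what is left open, and Section \ref{SecAdd} extends the lower bound to low-degree polynomial tests.

\section{Known Results on Certification and Limited Independence}
\label{SecKnown}

Certification has been studied in depth for the standard RIP. Koiran and Zouzias \cite{KZ} certify it from submatrices with $t$ columns when $m\gtrsim s^2\ln(N)/t$. Wang, Berthet, and Plan \cite{WBP} give conditional hardness below the quadratic regime. The closest predecessor of this note is the work of Ding, Kunisky, Wein, and Bandeira \cite{DKWB}, which shows for Gaussian matrices that low-degree polynomials cannot improve on the tradeoff of \cite{KZ} by more than logarithmic factors. There, the exponent of $s$ is two for every constant distortion.

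Larger exponents are familiar in sparse statistics. Diakonikolas, Kane, and Stewart \cite{DKS} obtain statistical query lower bounds by hiding, in an unknown direction, a law that shares many moments with the Gaussian, such as a smoothed Gauss--Hermite rule. A quartic barrier of this kind appears in robust sparse mean estimation \cite{DKKPP}, and tradeoffs of the shape $s^k/t^{k-1}$ appear in sparse tensor PCA \cite{CO}. The planted matrix of Section \ref{SecLow} is a version for signs of the idea in \cite{DKS}.

As for Khintchine inequalities, Szarek \cite{Sza} proved that
\begin{equation}\label{Khi}
\E\Big|\sum_i x_i\eps_i\Big|\ge\alpha\|x\|_2
\end{equation}
holds for independent uniform signs with the best constant $\alpha=1/\sqrt2$. Signs are called $k$-wise independent if any $k$ or fewer of them are independent and uniform. For dependent signs, the following was known.
\begin{itemize}
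\item The fourth moment method of Berger \cite{Ber} gives $\alpha=1/\sqrt3$ under $4$-wise independence.
\item Since bounded independence fools halfspaces \cite{DGJSV}, the best constant under $k$-wise independence tends to $1/\sqrt2$ as $k\to\infty$.
\item Pass and Spektor \cite{PS} treat the upper inequality for moments of order $p>2$, with sharp results for $k=2,3$.
\item Ivanisvili and Xie \cite{IX} find the sharp $L_1$ constant for signs conditioned to sum to zero.
\end{itemize}
I am not aware of an earlier determination of the best constants in \eqref{Khi} for all $k$, or of the first $k$ at which Szarek's constant is reached. The use of polynomial minorants and of the classical moment problem in this context is established practice, see Benjamini, Gurel-Gurevich, and Peled \cite{BGP}.

\section{Sharp Khintchine inequality for $k$-wise independent signs}
\label{SecKhi}

Let $G$ be a standard Gaussian variable and let ${\rm He}_n$ be the monic orthogonal polynomials of its law. Let $\nu_j$ be the Gauss--Hermite rule with $2j+1$ nodes, i.e., the symmetric probability measure on the zeros of ${\rm He}_{2j+1}$ that has the moments of $G$ up to order $4j+1$. The numbers $g_j:=\int|u|\,d\nu_j(u)$ start with
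$$
g_0=0,\quad g_1=\frac1{\sqrt3},\quad g_2=\frac{7+\sqrt{15}}{\sqrt{150+30\sqrt{15}}}=0.66642\ldots,
$$
$$
g_3=0.70410\ldots,\qquad g_4=0.72496\ldots.
$$
Note that $g_3<1/\sqrt2<g_4$. Set
$$
\alpha_j:=g_j\quad\text{for } j\in[0:3],\qquad \alpha_j:=1/\sqrt2\quad\text{for } j\ge4 .
$$
The endpoints in the table of the first section are the numbers $1/\alpha_j$.

\begin{theorem}\label{ThmKhi}
For every $k\ge1$, the largest $\alpha$ such that \eqref{Khi} holds for all finite families of $k$-wise independent signs and all real coefficients is $\alpha_{\lfloor k/4\rfloor}$.
\end{theorem}

The two halves of the proof are stated as lemmas, in the stronger forms needed later. From now on, $\eps$ denotes a vector of fully independent uniform signs. A polynomial $P$ is called a \emph{minorant} if $P(u)\le|u|$ for all $u\in\bR$.

\begin{lemma}\label{LemMin}
There is a finite list of minorants with the following property. For every $j\in[1:4]$ and every unit vector $x$, in any dimension, some $P$ in the list has degree at most $4j$ and satisfies $\E P(\langle\eps,x\rangle)\ge\alpha_j$.
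\end{lemma}

\begin{proof}
Write $X=\langle\eps,x\rangle$, $b_i=x_i^2$, $p_n=\sum_ib_i^n$, and $p=p_2$. The Cauchy--Schwarz inequality and the monotonicity of the $\ell_n$-norms give
\begin{equation}\label{pn}
p_3\ge p^2,\qquad p_4\ge p_3^2/p,\qquad p_n\le p^{n/2}\quad(n\ge2).
\end{equation}
The first even moments of $X$ are $\E X^2=1$, $\E X^4=3-2p$,
$$
\E X^6=15-30p+16p_3,\qquad \E X^8=105-420p+140p^2+448p_3-272p_4.
$$

For $j\in[1:4]$, let $q_j$ be the polynomial of degree at most $2j-1$ that matches the value and the derivative of $y^{-1/2}$ at the squares of the $j$ positive nodes of $\nu_j$. Put $P_j(u)=u^2q_j(u^2)$. Since the derivative of order $2j$ of $y^{-1/2}$ is positive, the Hermite remainder formula shows that $P_j$ is a minorant. It equals $|u|$ at all nodes of $\nu_j$ and has degree at most $4j$, so
$$
\E P_j(G)=g_j .
$$
For instance, $P_1(u)=(9u^2-u^4)/(6\sqrt3)$ gives $\E P_1(X)=(3+p)/(3\sqrt3)\ge\alpha_1$, which settles $j=1$. For $j\ge2$, the choice of minorant depends on $p$.

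\medskip\noindent
\emph{Step 1: if $p\ge1/4$, a minorant of degree at most $8$ achieves $1/\sqrt2$.} Define
$$
R_0(y)=\frac{y(3-y)}2,\qquad R_1(y)=R_0(y)+y(y-1)^2(0.315-0.0581\,y).
$$
For $y>0$ and $\tau=\sqrt y$, one has
$$
\sqrt y-R_0(y)=y(y-1)^2\rho(y),\qquad \rho(y)=\frac1{2\tau(\tau+1)}+\frac1{2\tau(\tau+1)^2}.
$$
The positive function $\rho$ is convex and decreasing in $\tau$, hence convex in $y$. Its tangent at $y=2.56$ is $0.31506\ldots-(0.05806\ldots)y$. Thus $R_0(y)$ and $R_1(y)$ are at most $\sqrt y$, so that $\sqrt2R_0(u^2/2)$ and $\sqrt2R_1(u^2/2)$ are minorants. It suffices to show that $\E R_0(X^2/2)$ or $\E R_1(X^2/2)$ is at least $1/2$.

If $p\ge1/2$, this follows from $\E R_0(X^2/2)=3/8+p/4$. If $1/4\le p\le1/2$, one uses the exact identity
\begin{align*}
\Delta&:=16\big(\E R_1(X^2/2)-1/2\big)\\
&\phantom{:}=-0.9017+8.0348p-8.134p^2-12.2304p_3+15.8032p_4.
\end{align*}
By \eqref{pn}, the last two terms add up to at least $p(15.8032\beta^2-12.2304\beta)$, where $\beta=p_3/p\ge p$. The quadratic in parentheses is always at least $-2.3664$, and it increases for $\beta\ge2/5$. Therefore,
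\begin{align*}
\Delta&\ge-0.9017+5.6684p-8.134p^2 &&\text{for } p\in[1/4,2/5],\\
\Delta&\ge(1-2p)(-0.9017+6.2314p-7.9016p^2) &&\text{for } p\in[2/5,1/2].
\end{align*}
Each of these two quadratics in $p$ is concave and positive at both ends of its interval. Hence $\Delta\ge0$.

\medskip\noindent
\emph{Step 2: expansion around the Gaussian.} Define $h_\ell$ and $f_\ell$ by
$$
H(z):=\cosh(\sqrt z)\,e^{-z/2}=\sum_{\ell\ge0}h_\ell z^\ell,\qquad \prod_iH(b_iz)=\sum_{\ell\ge0}f_\ell z^\ell .
$$
The generating function of the Hermite polynomials gives $f_\ell=\E{\rm He}_{2\ell}(X)/(2\ell)!$ and $h_\ell={\rm He}_{2\ell}(1)/(2\ell)!$. For $\ell=0,\ldots,8$,
$$
(2\ell)!\,h_\ell=1,\ 0,\ -2,\ 16,\ -132,\ 1216,\ -12440,\ 138048,\ -1601264.
$$
Expanding $P_j$ in Hermite polynomials yields
\begin{equation}\label{Exp}
\E P_j(X)=g_j+\sum_{\ell=2}^{2j}d_\ell f_\ell,\qquad d_\ell:=\E P_j^{(2\ell)}(G).
\end{equation}
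Carrying out the interpolations, one finds, with $y=u^2$,
\begin{align*}
P_2&\approx1.249552y-0.3647920y^2+0.05150617y^3-0.002488962y^4,\\
P_3&\approx1.540221y-0.7267930y^2+0.1989901y^3-0.02706405y^4\\
&\qquad+0.001716259y^5-4.047441\cdot10^{-5}y^6,\\
P_4&\approx1.784102y-1.162500y^2+0.4707024y^3-0.1047121y^4+0.01298363y^5\\
&\qquad-8.868625\cdot10^{-4}y^6+3.092644\cdot10^{-5}y^7-4.278368\cdot10^{-7}y^8.
\end{align*}
The resulting values of $-d_2,\ldots,-d_{2j}$ are, after rounding,
\begin{center}
\begin{tabular}{c|l}
$j=2$ & $2.75716,\ \ 13.0930,\ \ 100.355$\\
$j=3$ & $2.94800,\ \ 27.7454,\ \ 400.655,\ \ 3465.69,\ \ 19387.3$\\
$j=4$ & $3.054,\ \ 42.89,\ \ 907.8,\ \ 1.477\cdot10^4,\ \ 1.957\cdot10^5,\ \ 1.780\cdot10^6,\ \ 8.952\cdot10^6$.
\end{tabular}
\end{center}
The estimates below tolerate an error of one unit in the last digit of each entry.

\medskip\noindent
\emph{Step 3: the minorants $P_2$ and $P_3$ when $p\le1/4$.} Here all $b_i$ lie in $[0,1/2]$. Let $j\in\{2,3\}$, with $d_5=d_6=0$ if $j=2$. In $\prod_iH(b_iz)$, a term of degree at most six involves at most three indices $i$. Sorting the terms accordingly, \eqref{Exp} becomes
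$$
\E P_j(X)-g_j=\sum_ib_i^2\varphi(b_i)+\sum_{i<i'}b_i^2b_{i'}^2\chi(b_i,b_{i'})+d_6h_2^3\sum_{i<i'<i''}b_i^2b_{i'}^2b_{i''}^2,
$$
where $\varphi(b)=\sum_{\ell=2}^6d_\ell h_\ell b^{\ell-2}$ and
$$
\chi(b,b')=d_4h_2^2+d_5h_2h_3(b+b')+d_6\big(h_2h_4(b^2+b'^2)+h_3^2bb'\big).
$$
Since $d_6\le0$ and $h_2<0$, the triple sum contributes a nonnegative amount. Moreover, $2bb'\le b^2+b'^2$ gives $\chi(b,b')\ge\psi(b)+\psi(b')$, where
$$
\psi(b)=d_4h_2^2/2+d_5h_2h_3b+d_6(h_2h_4+h_3^2/2)b^2 .
$$
It follows that
\begin{equation}\label{Gam}
\E P_j(X)-g_j\ge\sum_ib_i^2\,\Gamma(b_i,p),\qquad\Gamma(b,p):=\varphi(b)+(p-b^2)\psi(b).
\end{equation}

For $j=2$, the tabulated values give $\Gamma(b,p)\ge0.14-0.30b+0.67b^2>0$. Hence $\E P_2(X)\ge\alpha_2$.

For $j=3$ and $b\in[0,1/2]$, they give
\begin{align*}
\Gamma(b,0)&\ge0.2456-0.617b+2.70b^2-7.58b^3+10.57b^4\\
&\ge0.18+(3.25b^2-1.167b+0.08)^2+(0.0592-0.431b+0.818b^2)\\
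&\ge0.18,\\
\Gamma(b,1/4)&\ge-0.103+0.987b+0.183b^2-7.58b^3+10.57b^4\\
&\ge-0.103+0.48b+b(b-0.46)^2(10.57b+2.14)+b(0.054-0.085b)\\
&\ge-0.103+0.48b.
\end{align*}
In each chain, the first two inequalities hold coefficient by coefficient. Now $\Gamma(b,p)=(1-4p)\Gamma(b,0)+4p\,\Gamma(b,1/4)$, so \eqref{Gam} and $p_3\ge p^2$ imply
$$
\E P_3(X)-g_3\ge0.18p-1.132p^2+1.92p^3 .
$$
On $[0,1/4]$, this cubic first increases and then decreases. It vanishes at $0$, exceeds $0.0031$ at $0.02$, and equals $0.00425$ at $1/4$. Hence $\E P_3(X)\ge\alpha_3$ for $p\le1/4$. Since $g_3+0.0031>1/\sqrt2$, one even has $\E P_3(X)\ge\alpha_4$ for $0.02\le p\le1/4$.

\medskip\noindent
\emph{Step 4: the minorant $P_4$ when $p\le0.02$.} From $f_2=-p/12$ and $f_3=p_3/45$, one gets
$$
d_2f_2+d_3f_3\ge p\,(0.25-0.96\sqrt p)\ge0.
$$
Define $\bar f_\ell\ge0$ by $\sum_\ell\bar f_\ell z^\ell=\exp(\sum_{n=2}^8|h_n|z^n)$. Comparing coefficients and using \eqref{pn} gives $|f_\ell|\le p^{\ell/2}\bar f_\ell$ for $\ell\le8$. Since $\sum_{n=2}^8|h_n|3^n<1.72$,
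$$
\sum_{\ell\ge4}\bar f_\ell3^\ell\le e^{1.72}-1-\frac9{12}-\frac{27}{45}<3.3.
$$
Finally, $\sqrt p/3\le1/21$, and $|d_\ell|21^{-\ell}\le0.005$ for $\ell\in[4:8]$. Therefore,
$$
\E P_4(X)\ge g_4-3.3\cdot0.005>0.708>\alpha_4.
$$
Steps 1, 3, and 4 together cover all values of $p$ for each $j\in[2:4]$.
\end{proof}

The second lemma turns the quadrature rules into laws of sign vectors. The bound on the density, which does not depend on the dimension, will matter in Section \ref{SecLow}.

\begin{lemma}\label{LemExt}
Let $j\in[0:3]$ and $\eta>0$. There is a constant $B$ such that, for all large $s$, some permutation-invariant law on $\{\pm1\}^s$ is $(4j+3)$-wise independent, has a density $w\le B$ with respect to the uniform law, and satisfies
$$
\E\big[w(\eps)\,|X|\big]\le g_j+\eta,\qquad X:=(\eps_1+\cdots+\eps_s)/\sqrt s.
$$
\end{lemma}

\begin{proof}
Put $D=4j+3$. Up to order $D$, the only moment of $\nu_j$ that differs from that of $G$ has order $4j+2$. It is too small by $\E{\rm He}_{2j+1}(G)^2=(2j+1)!$. Add to $\nu_j$ a mass $(2j+1)!/(2R^{4j+2})$ at each of the points $\pm R$. As $R\to\infty$, the moments of orders $0,\ldots,D$ tend to those of $G$, and the first absolute moment tends to $g_j$.

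Now convolve with a narrow continuous bump and divide by the Gaussian density. For any $\tau>0$, this produces a continuous, compactly supported $w_0\ge0$ with
$$
\big|\E[(w_0(G)-1)G^n]\big|<\tau\quad(0\le n\le D),\qquad\E[w_0(G)|G|]<g_j+\tau.
$$
As $s\to\infty$, $X$ tends to $G$ in law and in moments. The same inequalities thus hold with $X$ in place of $G$ for large $s$.

To remove the errors, let $\zeta(u)=\max\{1-|u|,0\}$. The matrix with entries $\E[\zeta(X)X^{n+n'}]$, $0\le n,n'\le D$, tends to a positive definite matrix. For large $s$, there is therefore a polynomial $q$ of degree at most $D$ with
$$
\E[\zeta(X)q(X)X^n]=\E[(w_0(X)-1)X^n]\quad(0\le n\le D),\qquad\sup_\bR|\zeta q|\le K\tau,
$$
where $K$ depends only on $D$. The function
$$
w(\eps):=\frac{w_0(X)-\zeta(X)q(X)+K\tau}{1+K\tau}
$$
is nonnegative and bounded independently of $s$. It satisfies $\E[wX^n]=\E X^n$ for $0\le n\le D$, so in particular it is a density. Also, $\E[w|X|]\le g_j+(1+2K)\tau$, which is at most $g_j+\eta$ for a suitable $\tau$.

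It remains to verify the independence. By symmetry, $\widehat w_n:=\E[w\prod_{i\in I}\eps_i]$ depends only on $n=|I|$. By Newton's identities, $\sum_{|I|=n}\prod_{i\in I}\eps_i$ is a polynomial of degree $n$ in $X$. Its mean is zero for $n\ge1$, so $\widehat w_n=0$ for $1\le n\le D$. This is $D$-wise independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmKhi}]
The moments of $\sum_ix_i\eps_i$ up to order $k$ are the same under $k$-wise and under full independence. Lemma \ref{LemMin} thus gives \eqref{Khi} with $\alpha=\alpha_{\lfloor k/4\rfloor}$, the case $k\le3$ being trivial. For $k\le15$, Lemma \ref{LemExt} shows that this constant is the best possible. For $k\ge16$, two equal coefficients do.
\end{proof}

\section{Local certification with $m\asymp s^kt^{1-k}\ln(N)$ rows}
\label{SecUp}

The check proposed here applies correlation conditions like those of \cite{Fou} to majority votes of columns. Fix an odd integer $r$ and a number $\delta\in(0,1)$. Call \emph{vote} any sum $v$ of $r$ vectors from $\{\pm e_1,\ldots,\pm e_N\}$, with repetitions allowed. For $a\in\{\pm1\}^N$, the integer $\langle a,v\rangle$ is odd, so it has a sign. With $a_1,\ldots,a_m$ denoting the rows of $A$, the conditions are:
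\begin{itemize}
\item[(a)] for all $2r$-sparse $z\in\bR^N$,
$$
\Big|\frac1m\|Az\|_2^2-\|z\|_2^2\Big|\le\frac{\delta r}{2s}\|z\|_2^2;
$$
\item[(b)] for all $n\in[1:k]$ and all votes $v_1,\ldots,v_n$,
$$
\Big|\frac1m\sum_{i=1}^m\prod_{\ell=1}^n{\rm sgn}\langle a_i,v_\ell\rangle-\E\prod_{\ell=1}^n{\rm sgn}\langle\eps,v_\ell\rangle\Big|\le\delta\Big(\frac r{3s}\Big)^{k/2}.
$$
\end{itemize}
If $k\ge2$ and $kr\le t$, this is a $t$-local check, and it takes $mN^{O(t)}$ operations. Condition (a) is the test of \cite{KZ}. The passage from votes to sparse vectors below is a form of Maurey's empirical method.

\begin{theorem}\label{ThmUp}
Let $j\in[1:4]$, $k=4j$, and $\gamma>1/\alpha_j$. There are constants $C$ and $s_0$, depending only on $\gamma$, such that whenever $s_0\le s\le N$, $k\le t\le s$, and
$$
m\ge C\,s^kt^{1-k}\ln(N),
$$
conditions {\rm(a)-(b)}, for suitable $r$ and $\delta$, form a $t$-local check certifying distortion $\gamma$.
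\end{theorem}

\begin{proof}
The number $\delta$ will be chosen at the end in terms of $\gamma$. Assume $s\ge1/\delta$, and let $r$ be the largest odd integer not exceeding $\min\{t/k,\delta s\}$. Then $r\ge\delta t/(3k)$.

One first verifies that a Rademacher matrix is likely to pass. By \cite[Theorem 9.2]{FR}, there is an absolute constant $C_0$ such that $A/\sqrt m$ has restricted isometry constant of order $2r$ at most $\eta$, with probability at least $5/6$, once $m\ge C_0\eta^{-2}r\ln(N)$. With $\eta=\delta r/(2s)$, this covers (a) for large $C$, because $s^2/t\le s^kt^{1-k}$. By Hoeffding's inequality and a union bound, (b) fails with probability at most
$$
2k(2N)^{kr}\exp\Big(-\frac{m\delta^2}2\Big(\frac r{3s}\Big)^k\Big),
$$
which is below $1/6$ for large $C$.

Now let $A$ be any sign matrix obeying (a)-(b), and let $x$ be an $s$-sparse unit vector. Since $\|x\|_1\le\sqrt s$, there is a random vector $\xi$ with values in $\{\pm e_1,\ldots,\pm e_N\}$ and mean $x/\sqrt s$. Let $v_1,v_2,\ldots$ be independent votes, each a sum of $r$ independent copies of $\xi$. They satisfy
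$$
\E v_\ell=rx/\sqrt s,\qquad\E\|v_\ell\|_2^2=r+r(r-1)/s\le2r.
$$
Condition (a) bounds the spectral norm of the $2r\times2r$ principal submatrices of $M=A^\top A/m-I$. Hence $|\langle Mv_1,v_2\rangle|\le\frac{\delta r}{2s}\|v_1\|_2\|v_2\|_2$. Taking expectations gives $|\langle Mx,x\rangle|\le\delta$, and so
\begin{equation}\label{UB}
\|Ax\|_1\le\sqrt m\,\|Ax\|_2\le\sqrt{1+\delta}\;m.
\end{equation}

For the lower estimate, fix $a\in\{\pm1\}^N$ and write $X(a)=\langle a,x\rangle$. Then $\langle a,v_\ell\rangle$ is a sum of $r$ independent signs with common mean $\mu=X(a)/\sqrt s$. The derivative in $\mu$ of the expected majority is $r$ times the probability that $r-1$ of these signs tie. Consequently,
$$
\E\,{\rm sgn}\langle a,v_\ell\rangle=\lambda\int_0^\mu(1-u^2)^{(r-1)/2}du,\qquad\lambda:=\frac r{2^{r-1}}\binom{r-1}{(r-1)/2}.
$$
Here $\lambda=\E|\eps_1+\cdots+\eps_r|\ge\sqrt{r/3}$. Define
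$$
Y(a):=\frac{\sqrt s}\lambda\,\E\,{\rm sgn}\langle a,v_\ell\rangle=\sqrt s\int_0^{X(a)/\sqrt s}(1-u^2)^{(r-1)/2}du.
$$
The integrand lies in $[0,1]$ and is at least $1-ru^2$. Since $r\le\delta s$,
\begin{equation}\label{XY}
|Y(a)|\le|X(a)|,\qquad|X(a)-Y(a)|\le\delta|X(a)|^3.
\end{equation}
By independence of the votes, $Y(a)^n$ is $(\sqrt s/\lambda)^n$ times the mean of $\prod_{\ell=1}^n{\rm sgn}\langle a,v_\ell\rangle$. For $n\le k$, this factor is at most $(3s/r)^{k/2}$. Averaging (b) over the votes therefore gives
$$
\Big|\frac1m\sum_{i=1}^mY(a_i)^n-\E Y(\eps)^n\Big|\le\delta\qquad(1\le n\le k).
$$
Moreover, \eqref{XY} implies $|\E Y(\eps)^n-\E X(\eps)^n|\le n\delta\,\E|X(\eps)|^{n+2}$, and these moments are bounded by absolute constants.

Let $P$ be the minorant supplied by Lemma \ref{LemMin} for $x$ and $j$. As it comes from a fixed finite list, there is an absolute constant $K$ such that
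\begin{equation}\label{LB}
\frac{\|Ax\|_1}m\ge\frac1m\sum_{i=1}^m|Y(a_i)|\ge\frac1m\sum_{i=1}^mP(Y(a_i))\ge\E P(X(\eps))-K\delta\ge\alpha_j-K\delta.
\end{equation}
By \eqref{UB} and \eqref{LB}, $\gamma_s(A)\le\sqrt{1+\delta}/(\alpha_j-K\delta)\le\gamma$ once $\delta$ is small enough.
\end{proof}

\section{Impossibility of local certification with fewer rows}
\label{SecLow}

To defeat an arbitrary check, one replaces $s$ random columns of a Rademacher matrix by a block whose rows follow the law of Lemma \ref{LemExt}. This spoils the distortion, but it is unlikely to turn a passing matrix into a failing one. The latter fact is proved by counting minimal sets of replaced columns that cause a failure, in the spirit of the usual bound on the sensitivity of narrow CNF formulas \cite{Bop}.

\begin{theorem}\label{ThmLow}
Let $j\in[1:4]$, $k=4j$, and let $\gamma\ge1$ be a real number with $\gamma\alpha_{j-1}<1$. There are constants $c>0$ and $s_0$, depending only on $\gamma$, with the following property. If $s\ge s_0$, $N\ge s^4$, $1\le t\le s$, and
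$$
\text{either}\qquad t<k\qquad\text{or}\qquad m\le c\,s^kt^{1-k}\ln(N),
$$
then no $t$-local check certifies distortion $\gamma$.
\end{theorem}

\begin{proof}
Fix $\theta\in(\gamma\alpha_{j-1},1)$. Lemma \ref{LemExt}, applied with $j-1$, gives a symmetric $(k-1)$-wise independent density $w\le B$ on $\{\pm1\}^s$ with $\E[w|X|]\le\theta/\gamma$. Set $c=1/(8B)$.

Let $S$ be a uniformly random subset of $[1:N]$ of size $s$, and let $Z\in\{\pm1\}^{m\times S}$ have independent rows with density $w$. Let $A$ be a Rademacher matrix independent of $(S,Z)$. For $J\subseteq S$, denote by $A^J$ the matrix $A$ with its columns in $J$ replaced by those of $Z$.

Conditionally on any $S\supseteq J$, the matrix $A^J$ has a density $L_J$ with respect to the uniform law, and this density does not depend on $S$. It is the product over the rows of the marginal $w_n$ of $w$ on $n=|J|$ coordinates. Parseval's identity, together with $\widehat w_1=\cdots=\widehat w_{k-1}=0$ and $\E w^2\le B$, gives
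$$
\E w_n^2=1+\sum_{\ell\ge k}\binom n\ell\widehat w_\ell^{\,2}\le1+\Big(\frac ns\Big)^k\sum_{\ell\ge k}\binom s\ell\widehat w_\ell^{\,2}\le1+B\Big(\frac ns\Big)^k .
$$
Thus $\E L_J(A)^2\le\exp(Bm(n/s)^k)$, and $L_J=1$ if $n<k$. Under either hypothesis of the theorem,
\begin{equation}\label{Chi}
\E L_J(A)^2\le N^{|J|/8}\qquad\text{whenever }|J|\le t.
\end{equation}

Suppose that a $t$-local check certifies distortion $\gamma$. Let $\mathcal E$ be the event that $A$ passes and $A^S$ fails. Its probability will be estimated in two ways.

On the one hand, consider the unit vector $x=\mathbf 1_S/\sqrt s$. Since $\E\|A^Sx\|_1\le\theta m/\gamma$, Markov's inequality shows that $\|A^Sx\|_1<m/\gamma$ with probability at least $1-\theta$. As $\|A^Se_1\|_1=m$, this event forces $\gamma_s(A^S)>\gamma$, so that $A^S$ fails. It depends only on $(S,Z)$, whence
\begin{equation}\label{EventLow}
\bP[\mathcal E]\ge\tfrac23(1-\theta).
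\end{equation}

On the other hand, for each failing matrix $M$, fix a set $T(M)$ whose condition $M$ violates. Put $T(M)=\emptyset$ if $M$ passes. Suppose that $\mathcal E$ occurs, and let $J_0=S\cap T(A^S)$. The matrix $A^{J_0}$ agrees with $A^S$ on $T(A^S)$, so it fails. Choose $J\subseteq J_0$ minimal for inclusion such that $A^J$ fails. Then $1\le|J|\le t$. The matrix $A^{J\cap T(A^J)}$ agrees with $A^J$ on $T(A^J)$, so it fails too. By minimality,
$$
J\subseteq T(A^J).
$$
With $\pi_n:=\binom sn/\binom Nn$ denoting the probability that $S$ contains a given set of size $n$, a union bound yields
$$
\bP[\mathcal E]\le\sum_{n=1}^t\pi_n\sum_{|J|=n}\E\big[L_J(A)\,\mathbf 1_{\{J\subseteq T(A)\}}\big].
$$
For each matrix $A$, at most $\binom tn$ sets $J$ of size $n$ lie in $T(A)$. By the Cauchy--Schwarz inequality in $(J,A)$ and by \eqref{Chi}, the inner sum is at most $\big(\binom NnN^{n/8}\binom tn\big)^{1/2}$. Using $\binom tn/\binom Nn\le(t/N)^n$ and $t\le s\le N^{1/4}$, one arrives at
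$$
\bP[\mathcal E]\le\sum_{n=1}^t\Big(s\,\sqrt{t/N}\;N^{1/16}\Big)^n\le\sum_{n\ge1}N^{-n/16}.
$$
Since $N\ge s_0^4$, this contradicts \eqref{EventLow} when $s_0$ is large.
\end{proof}

Theorems \ref{ThmUp} and \ref{ThmLow} together establish the table of the first section.

\section{Outlook into other draws}
\label{SecOut}

The orders of $m$ at the four critical distortions $\gamma=1/\alpha_j$ are not determined above. Nor does the lower bound apply to structured matrices. Composing known deterministic maps gives constant distortion in the nearly quadratic regime, as explained in \cite{Fou}. For slowly growing $N/m$, the standard RIP can even be achieved explicitly with $m=s^{3/2+o(1)}$, see \cite{KM}. The barrier found here is the price of drawing independent signs.

The staircase stops after four steps because $g_4$ exceeds the value $1/\sqrt2$ imposed by two equal coefficients. Gaussian matrices have no such obstruction, and their distortion can approach one. I expect their staircase to have infinitely many steps, with distortion $1+\eta$ requiring $s^{\Theta(1/\eta)}\ln(N)$ rows under bounded locality. This is left as a question.

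\section{Addendum: low-degree tests}
\label{SecAdd}

Some algorithms, such as spectral ones, aggregate information from all the columns and are not local checks. Evidence against them is commonly obtained by showing that low-degree polynomials cannot detect a planted defect, as is done in \cite{DKWB} for the standard RIP. The matrix $A^S$ from the proof of Theorem \ref{ThmLow} provides such evidence at the same thresholds. The statement below covers every polynomial of degree at most $t$ in the entries. It does not rule out all efficient algorithms.

\begin{theorem}
Under the hypotheses of Theorem \ref{ThmLow}, one has $\gamma_s(A^S)>\gamma$ with probability $1-O_\gamma(1/m)$. Yet, if $F$ is any sum of real functions that each depend on at most $t$ columns, then
$$
|\E F(A^S)-\E F(A)|\le2N^{-3/16}\sqrt{{\rm Var}\,F(A)}.
$$
\end{theorem}

\begin{proof}
For $x=\mathbf 1_S/\sqrt s$, the entries of $A^Sx$ are independent, with second moment one and first absolute moment at most $\theta/\gamma$. The first claim follows from Chebyshev's inequality.

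For the second claim, write the Hoeffding decomposition $F=\sum_{|J|\le t}F_J$ with respect to the independent columns of $A$. The $F_J$ are orthogonal. Each depends only on the columns in $J$ and has mean zero in each of them. Conditionally on $S$, the mean of $F_J(A^S)$ is thus zero if $J\not\subseteq S$, and it is $\E[L_J(A)F_J(A)]$ otherwise. By \eqref{Chi} and the Cauchy--Schwarz inequality,
\begin{align*}
|\E F(A^S)-\E F(A)|&\le\sum_{1\le|J|\le t}\pi_{|J|}N^{|J|/16}\big(\E F_J(A)^2\big)^{1/2}\\
&\le\Big(\sum_{n=1}^t\binom Nn\pi_n^2N^{n/8}\Big)^{1/2}\sqrt{{\rm Var}\,F(A)}.
\end{align*}
Since $\binom Nn\pi_n^2\le(s^2/N)^n\le N^{-n/2}$, the last sum is at most $2N^{-3/8}$.
\end{proof}

\end{document}
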